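\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\title{Unbiased relative estimation of a Bernoulli mean\\ with exact error distribution and optimal running time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph*{Abstract}
The mean $p$ of a stream of Bernoulli random variables is to be estimated to relative error $\epsilon$ with failure probability at most $\delta$. This paper gives an unbiased estimate that does so using on average at most $[(1-p)z_\delta^2\epsilon^{-2}+C\epsilon^{-1}\ln(\delta^{-1})]/p$ samples, where $z_\delta$ is the two-sided normal quantile and $C$ is an absolute constant. Neither the constant in the first term nor, uniformly in $p$, the order of the second can be improved. The method also shows that the factor $1-p$ is compatible with a relative error whose distribution is exactly the same for all $p$. For relative variance $1/k$ this takes at most $[(1-p)k+C\sqrt{k\ln k}]/p$ samples on average, which is optimal in the same sense.

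\section{Introduction}

Let $B_1,B_2,\ldots$ be independent Bernoulli random variables with unknown mean $p\in(0,1]$. An algorithm, which may use auxiliary randomness, reads this stream up to an integrable stopping time $T$ and returns an estimate $\hat p$. Its running time is $\bbE_p(T)$. It is an \emph{$(\epsilon,\delta)$-randomized approximation scheme}, or $(\epsilon,\delta)$-ras, if
\[
\bbP_p\left(\left|\frac{\hat p}{p}-1\right|>\epsilon\right)\le\delta\qquad\text{for all }p\in(0,1].
\]
Let $G$ be a standard normal, and define $z_\delta$ by $\bbP(|G|>z_\delta)=\delta$. The normal approximation suggests a running time of $(1-p)z_\delta^2/(p\epsilon^2)$. Classical sequential rules \cite{CR,Na} reach this value as $\epsilon\to0$ with $p$ fixed, but their failure probability is controlled only in that limit.

Dagum, Karp, Luby, and Ross \cite{DKLR} obtained an ras by sampling until a fixed number $k$ of ones appear, which takes $k/p$ samples on average. Mendo and Hernando \cite{MH} determined the best confidence that can be guaranteed under this stopping rule. Huber's Gamma Bernoulli Approximation Scheme (\textsf{GBAS}) \cite{Hu17} uses the same rule and randomizes the estimate so that $p/\hat p\sim\textsf{Gamma}(k,k-1)$ for every $p$. The estimate is then unbiased, its relative error has variance $1/(k-2)$, and one run gives exact confidence intervals at all levels. However, a rule with fixed $k$ cannot gain the factor $1-p$.

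To gain it, the number of ones must depend on the data. Chen \cite{Ch} gave multistage schemes of this kind with guaranteed confidence, which return the sample average at the stopping time. The starting point here is the two-stage algorithm of Huber \cite{Hu22}, which bounds $p$ from below by a preliminary run of \textsf{GBAS} and then chooses $k$. The main theorem of \cite{Hu22} is that the result is an $(\epsilon,\delta)$-ras.

That algorithm leaves three things to improve. First, its running time is estimated only heuristically, and the estimate contains an extra term of order $\epsilon^{-3/2}\ln(\delta^{-1})$. Second, half of $\delta$ is spent on the first stage. This replaces $z_\delta^2$ by $z_{\delta/2}^2$, which is 31\% larger at $\delta=0.05$. Third, the estimate is biased and the distribution of its relative error depends on $p$. (An unbiased variant is given in \cite{Hu22}, at the price of a further error that is bounded numerically.)

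This paper gives an unbiased $(\epsilon,\delta)$-ras with
\begin{equation}\label{eq:ras}
\bbE_p(T)\le\frac{(1-p)z_\delta^2}{p\epsilon^2}+\frac{C\ln(\delta^{-1})}{p\epsilon}
\end{equation}
for all $p\in(0,1]$, $\epsilon\in(0,1)$, and $\delta\in(0,1/2]$ (Theorem \ref{thm:ras}). It also gives an estimate for which $\hat p/p$ has one explicit distribution for all $p$, with mean 1 and variance $1/k$, and
\begin{equation}\label{eq:pivot}
\bbE_p(T)\le\frac{(1-p)k}{p}+\frac{C\sqrt{k\ln k}}{p}
\end{equation}
(Theorem \ref{thm:pivot}). Matching lower bounds are proved for the first terms and, uniformly in $p$, for the orders of the second terms. Table \ref{tab} compares the methods.

\begin{table}[ht]
\centering
\caption{Running times as $\epsilon\to0$ with $\delta$ fixed. The entry for the two-stage algorithm is heuristic.}
\label{tab}
\begin{tabular}{lccl}
\toprule
Method & Unbiased & Law of $\hat p/p$ free of $p$ & $p\,\bbE_p(T)$\\
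\midrule
\textsf{GBAS} \cite{Hu17} & yes & yes & $(1+o(1))z_\delta^2\epsilon^{-2}$\\
Two-stage \cite{Hu22} & no & no & $(1-p)z_{\delta/2}^2\epsilon^{-2}+O(\epsilon^{-3/2})$\\
Theorem \ref{thm:ras}(a) & yes & no & $(1-p)z_\delta^2\epsilon^{-2}+O(\epsilon^{-1})$\\
Theorem \ref{thm:ras}(b) & yes & yes & $(1-p)z_\delta^2\epsilon^{-2}+O(\epsilon^{-1}\sqrt{\ln(\epsilon^{-1})})$\\
\bottomrule
\end{tabular}
\end{table}

The gamma distribution itself has to be given up. Under it, $\bbP_p(\hat p>c)=O(p^k)$ as $p\to0$ for each $c>0$, so no algorithm with that output distribution can stop before seeing $k$ ones. It is replaced here by a lognormal distribution with a small contamination.

Several ingredients have earlier sources. Unbiased two-stage estimates with prescribed variance go back to Birnbaum and Healy \cite{BH}. Choosing the weight of each batch from past data, subject to a fixed total, is the idea of Fisher's self-designing trials \cite{Fi}. Exact simulation by updating a state while preserving an expectation is familiar from Bernoulli factories \cite{KO,Hu16}. Lou, Bresler, and Pananjady \cite{LBP} convert one location model into another with signed kernels, and discard any negative part at a cost in total variation. The main new step here, Lemma \ref{lem:key}, absorbs such a negative part exactly and with almost no loss of information.

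Section 2 constructs the basic algorithm and bounds its running time. Section 3 derives the two estimates from it, Section 4 proves the lower bounds, and Section 5 concludes. Throughout, $q=1-p$, and $C$ denotes an absolute constant that can change from line to line.

\section{The many-stage algorithm}

For $\gamma\in(0,1)$, let
\[
Z=G+IL,
\]
where $G$ is standard normal, $I$ is Bernoulli with mean $\gamma$, $L$ has density $e^{-|x|}/2$, and the three are independent. For $|\operatorname{Re}\theta|<1$,
\begin{equation}\label{eq:M}
M(\theta)=\bbE(e^{\theta Z})=e^{\theta^2/2}\,\frac{1-(1-\gamma)\theta^2}{1-\theta^2}.
\end{equation}
The aim of this section is to draw exactly from the distribution of $\ln p+\sigma Z$, for a given $\sigma$. The link with the stream is the following identity.

\begin{lemma}\label{lem:nb}
Let $N$ be the number of samples needed to see $m\ge1$ ones. For every complex $\theta$,
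\[
\bbE\prod_{j=m}^{N-1}\left(1-\frac{\theta}{j}\right)=p^\theta.
\]
\end{lemma}

\begin{proof}
Write $(b)_i=b(b+1)\cdots(b+i-1)$. The event $N=m+i$ has probability $p^mq^i(m)_i/i!$, and on it the product is $(m-\theta)_i/(m)_i$. By the binomial series, the mean is $p^m(1-q)^{-(m-\theta)}=p^\theta$.
\end{proof}

The algorithm keeps a state $(X,R,s)$, which stands for the task of drawing $X+R\ln p+sZ$. For imaginary $\theta$, the transform of this variable is $e^{\theta X}p^{\theta R}M(\theta s)$. By Lemma \ref{lem:nb}, a factor $p^{\theta w}$ can be replaced by the observable product $\prod_j(1-\theta w/j)$ without changing the mean. What is needed is a way to write the result as a mixture of tasks of the same form. Once $R=0$, the task no longer involves $p$.

\subsection{Absorbing one batch}

For an integrable function $f$ and imaginary $\theta$, write $\hat f(\theta)=\int e^{\theta x}f(x)\,dx$.

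\begin{lemma}\label{lem:key}
There are absolute constants $K\ge1$ and $\eta_0\in(0,1/100]$ with the following property. Let $t\ge1$, $n\ge1$, $a_1,\ldots,a_n\in(0,a]$, and $v=\sum_j a_j^2$. Suppose that
\begin{equation}\label{eq:hyp}
a\le\gamma e^{t^2},\qquad vt^2\le\eta_0,\qquad K(at+\gamma)\le\eta\le\eta_0.
\end{equation}
Then there is a probability density $h$ such that for all imaginary $\theta$,
\begin{equation}\label{eq:mix}
M(\theta)\prod_{j=1}^n(1-a_j\theta)e^{a_j\theta}
=(1-2\eta v)\,M\bigl(\theta\sqrt{1-(1+\eta)v}\bigr)+2\eta v\,M(\theta/2)\,\hat h(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $P(\theta)$ be the product in \eqref{eq:mix}, and set
\[
d=\eta v,\qquad y=1-v-d,\qquad r=3/4-v,\qquad\kappa=(1-\gamma)/4.
\]
It suffices to find an integrable $f\ge0$ with
\begin{equation}\label{eq:fhat}
\hat f(\theta)=\frac{M(\theta)P(\theta)-(1-2d)M(\theta\sqrt y)}{M(\theta/2)}.
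\end{equation}
Indeed, $\hat f(0)=2d$, so $h=f/(2d)$ then works. The constants $C$ below use only $a,\gamma\le\eta\le1/100$ and $v\le1/100$, so they do not depend on the final choice of $K$ and $\eta_0$. Note that $0.73\le r-d\le r\le0.75$.

\emph{A formula for $f$.} Let $\varphi_u$ be the centered normal density with variance $u$. Let $\ell_u(x)=e^{-|x|/\sqrt u}/(2\sqrt u)$, so that $\hat\ell_u(\theta)=1/(1-u\theta^2)$. Partial fractions in \eqref{eq:M} give, for $u\in[y,1]$,
\[
\frac{M(\theta\sqrt u)}{M(\theta/2)}=e^{(u-1/4)\theta^2/2}\bigl[1+\beta_u(\hat\ell_u(\theta)-\hat\ell_\kappa(\theta))\bigr],
\qquad \beta_u=\gamma-\frac{\gamma^2}{4(u-\kappa)}.
\]
Here $\gamma/2\le\beta_y\le\beta_1\le\gamma$ and $\beta_1-\beta_y\le C\gamma^2v$. Let $g$ be the real function obtained by Fourier inversion from
\[
\hat g(\theta)=e^{3\theta^2/8}\bigl(P(\theta)-e^{-v\theta^2/2}\bigr).
\]
Then \eqref{eq:fhat} holds for $f=D+g+f_1+f_2$, where
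\begin{align*}
D&=\varphi_r-(1-2d)\varphi_{r-d},\\
f_1&=(1-2d)\beta_y\,\varphi_{r-d}*(\ell_1-\ell_y),\\
f_2&=\bigl[\beta_1(D+g)+(1-2d)(\beta_1-\beta_y)\varphi_{r-d}\bigr]*(\ell_1-\ell_\kappa).
\end{align*}
The bounds below show that these functions are integrable. They also show that $D$ dominates the negative terms near the origin, while $f_1$ dominates them in the tails.

\emph{The term $g$.} For complex $\zeta$, both $(1-\zeta)e^\zeta$ and $e^{-\zeta^2/2}$ have modulus at most $e^{|\zeta|^2/2}$. For the first, this follows from $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$. Their difference vanishes to third order at 0, so it has modulus at most $4|\zeta|^3e^{|\zeta|^2/2}$. (For $|\zeta|\le1$, divide by $\zeta^3$ and use the maximum principle.) Replacing the factors of $P$ one at a time gives
\[
|P(\theta)-e^{-v\theta^2/2}|\le4av|\theta|^3e^{v|\theta|^2/2}\qquad\text{for all complex }\theta.
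\]
Hence for real $b$ and $\omega$,
\[
|\hat g(b+i\omega)|\le4av|b+i\omega|^3\exp\bigl((r/2+v)b^2-r\omega^2/2\bigr).
\]
Since $\hat g$ is entire, the inversion integral $g(x)=(2\pi i)^{-1}\int e^{-\theta x}\hat g(\theta)\,d\theta$ can be moved to the line $\operatorname{Re}\theta=x/r$. This yields
\begin{equation}\label{eq:g}
|g(x)|\le Cav(1+|x|)^3e^{2vx^2}\varphi_r(x),\qquad\text{and so}\qquad|g(x)|\le Cav\,e^{-x^2/2}.
\end{equation}

\emph{The term $D$.} Since $\varphi_{r-d}(x)/\varphi_r(x)\le e^{d-dx^2/2}$ and $1-2d\le e^{-2d}$,
\begin{equation}\label{eq:D}
D(x)\ge\bigl(1-e^{-d(1+x^2)/2}\bigr)\varphi_r(x)\ge0.
\end{equation}
The mean value theorem, applied to the variance, gives $D(x)\le Cd\,e^{-x^2/2}$.

\emph{The terms $f_1$ and $f_2$.} Since $a,\gamma\le\eta$, the bracket in $f_2$ has absolute value at most $C\eta\gamma v\,e^{-x^2/2}$. Also $|\ell_1-\ell_\kappa|\le Ce^{-|x|}$. Therefore $|f_2(x)|\le C\eta\gamma v\,e^{-|x|}$.

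Next let $\lambda=y^{-1/2}-1$, which lies in $[v/2,v]$. Then $\ell_y(x)/\ell_1(x)\le e^{\lambda(1-|x|)}$. Treating $|x|\ge2$ and $|x|<2$ separately,
\[
\ell_1(x)-\ell_y(x)\ge v\bigl[e^{-|x|}/8-2\cdot\ind(|x|<2)\bigr].
\]
The convolution of $\varphi_{r-d}$ with $e^{-|x|}$ is at least $e^{-|x|}/3$, and its convolution with $\ind(|x|<2)$ is at most $Ce^{-x^2/2}$. As $\gamma/4\le(1-2d)\beta_y\le\gamma$, it follows that $f_1(x)\ge\gamma v[e^{-|x|}/96-Ce^{-x^2/2}]$. So if $\eta_0$ is small enough,
\begin{equation}\label{eq:f12}
f_1(x)+f_2(x)\ge\gamma v\bigl[e^{-|x|}/100-C_0e^{-x^2/2}\bigr],
\end{equation}
where the absolute constant $C_0$ is also taken large enough to serve in \eqref{eq:g}.

\emph{Positivity.} Fix $\Lambda\ge2$ such that $2C_0e^{-x^2/4}\le e^{-|x|}/100$ for $|x|\ge\Lambda$. Decrease $\eta_0$ so that $2\Lambda^2\eta_0\le1$.

If $|x|\ge\Lambda t$, then $a\le\gamma e^{t^2}$ and \eqref{eq:g} give $|g(x)|\le C_0\gamma v\,e^{-x^2/4}$. Hence $f(x)\ge0$ by \eqref{eq:D} and \eqref{eq:f12}.

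If $|x|<\Lambda t$, then $v(1+x^2)\le2\Lambda^2vt^2\le1$. So \eqref{eq:D} and \eqref{eq:g} give
\[
D(x)\ge\tfrac14\eta v(1+x^2)\varphi_r(x),\qquad|g(x)|\le C_1atv(1+x^2)\varphi_r(x),
\]
with $C_1$ depending only on $C_0$ and $\Lambda$. The right side of \eqref{eq:f12} is nonnegative unless $|x|<\Lambda$. After enlarging $C_1$, it is therefore at least $-C_1\gamma v\varphi_r(x)$. Altogether,
\[
f(x)\ge v(1+x^2)\varphi_r(x)\bigl[\eta/4-C_1(at+\gamma)\bigr],
\]
which is nonnegative for $K=\max(1,4C_1)$.
\end{proof}

The density $h$ is determined by \eqref{eq:mix} and does not involve $p$, so drawing from it uses no samples from the stream. This gives the following update of the state.

\paragraph*{\textsf{batch}$(m,w,\eta)$}
\begin{enumerate}
\item Read the stream until $m$ ones appear, and let $N$ be the number of samples read. Replace $R$ by $R-w$. If $N=m$, the update is complete.
\item Set $a_j=w/(sj)$ for $j=m,\ldots,N-1$, and let $v$ and $h$ be as in Lemma \ref{lem:key}. Replace $X$ by $X-s\sum_ja_j$.
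\item With probability $1-2\eta v$, replace $s$ by $s\sqrt{1-(1+\eta)v}$. Otherwise \emph{reset}: draw $\xi$ from $h$, replace $X$ by $X+s\xi$, and then replace $s$ by $s/2$.
\end{enumerate}

\subsection{The stages}

Each stage tries to halve both $R$ and $s^2$, using a small pilot sample to decide how many ones this needs. Set
\[
H=10^4K/\eta_0,\qquad\tau(x)=\sqrt{\ln\left(e+\frac{2}{\gamma(1+x)}\right)}\quad(x\ge0).
\]
Then $\tau\ge1$, and for $c\ge1$,
\begin{equation}\label{eq:tau}
1+x\le c(1+x')\quad\text{implies}\quad\tau(x')^2\le\tau(x)^2+\ln c.
\end{equation}

\paragraph*{\textsf{many\_stage}$(\sigma,\gamma)$}
\begin{enumerate}
\item Set $(X,R,s)=(0,1,\sigma)$.
\item While $R/s>1$, run the following stage.
\begin{enumerate}
\item Set $\rho=R/s$. Read $\lceil\rho\rceil$ samples, and let $F$ be the number of zeros among them.
\item Set $t=\tau(F)$, $A=F+Ht$, and
\[
J=\lceil t\rho\rceil,\qquad m=\left\lceil\frac{A\rho}{2J}\right\rceil,\qquad w=\frac{R}{2J},\qquad\eta=K\left(\frac{2t}{A}+\gamma\right).
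\]
\item Run \textsf{batch}$(m,w,\eta)$ a total of $J$ times, but end the stage early if $s$ falls to at most half of its value at the start of the stage.
\end{enumerate}
\item Run \textsf{batch}$(\lceil H\tau(0)^2\rceil,R,\eta_0)$.
\item Draw an independent copy of $Z$, and return $Y=X+sZ$.
\end{enumerate}

Suppose $\gamma\le1/H$. Then every batch satisfies \eqref{eq:hyp}. To see this, note that in a stage $t\rho\le J\le2t\rho$ and $A\ge Ht$, so
\begin{equation}\label{eq:sizes}
\frac{A}{4t}\le m\le\frac At,\qquad\frac{A\rho}{2}\le Jm\le\frac{A\rho}{2}+2t\rho,\qquad\eta\le\frac{3K}{H}\le\eta_0.
\end{equation}
Each batch of the stage begins with $s$ above half of its starting value. Hence $a_j\le am/j$ for $a=2/A$, and $a\le2/(1+F)\le\gamma e^{t^2}$. Since $\sum_{j\ge m}j^{-2}\le2/m$, also $vt^2\le2ma^2t^2\le8/H\le\eta_0$. For step 3, take $t=\tau(0)$ and $a=1/m$. Then $a\le\gamma e^{t^2}$, $vt^2\le2/H$, and $K(at+\gamma)\le2K/H$, as required.

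\begin{theorem}\label{thm:main}
Let $\sigma\in(0,1)$, $\gamma\in(0,1/H]$, and $p\in(0,1]$. Then \textsf{many\_stage}$(\sigma,\gamma)$ terminates with probability 1, its output has exactly the distribution of $\ln p+\sigma Z$, and
\begin{equation}\label{eq:time}
p\,\bbE_p(T)\le(1+C\gamma)\frac{q}{\sigma^2}+\frac{C\,\tau(q/\sigma)}{\sigma}+C\ln(\gamma^{-1}).
\end{equation}
\end{theorem}

\begin{proof}
Termination and \eqref{eq:time} are proved in the next subsection. For imaginary $\theta$, let $\Psi=e^{\theta X}p^{\theta R}M(\theta s)$, so $|\Psi|\le1$. Apply \eqref{eq:mix} at $\theta s$. Given the past and $N$, the mean of $\Psi$ after a batch is
\[
e^{\theta X}p^{\theta(R-w)}M(\theta s)\prod_{j=m}^{N-1}\left(1-\frac{\theta w}{j}\right),
\]
where $(X,R,s)$ is the state before the batch. Both $m$ and $w$ are fixed before the batch is read, so by Lemma \ref{lem:nb} the average of this over $N$ is the previous value of $\Psi$. Thus $\Psi$ is a bounded martingale. At termination $R=0$, and so $\bbE(e^{\theta Y})=p^\theta M(\theta\sigma)$. This identifies the distribution of $Y$.
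\end{proof}

\subsection{Running time}

The quantity $q(R/s)^2$ is roughly the number of ones still needed. The next lemma says that a stage costs little more than the decrease in this quantity.

\begin{lemma}\label{lem:stage}
Condition on the history up to the start of a stage. Let $T'$ be the number of samples read in the stage, and let $\rho'$ be the value of $R/s$ at its end. Then $\rho/2\le\rho'\le4\rho$, and
\begin{align}
\bbE(\rho'^2)&\le\tfrac34\rho^2,\label{eq:contract}\\
\bbE(pT'+q\rho'^2)&\le(1+C\gamma)q\rho^2+C\rho\,\tau(q\rho).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
A stage multiplies $R$ by a factor in $[1/2,1]$ and $s$ by a factor in $[1/4,1]$, which gives the first claim. From now on $s$ denotes the scale at the start of the stage. Set $\mu=q\rho$. Since $F$ is binomial with mean in $[\mu,\mu+1]$,
\begin{equation}\label{eq:pilot}
\bbE[(F-\mu)^2]\le\mu+2,\qquad\bbP(F<\mu/2)\le e^{-\mu/8}.
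\end{equation}

Condition on $F$, and set $x=\mu/A$ and $\alpha=w/(sm)=\rho/(2Jm)\le1/A$. Let $N_1,\ldots,N_J$ be the lengths of the next $J$ blocks of the stream that each end at their $m$th one, whether or not the stage uses them. The variables
\[
u_i=\alpha^2m^2\sum_{j=m}^{N_i-1}j^{-2}
\]
are independent, and $0\le u_i\le2\alpha^2m\le2/A$. If batch $i$ is run, then its value of $v$ is at most $4u_i$. Unless it resets, it lowers the squared scale by exactly $(1+\eta)u_is^2$.

For $j\ge m$ it holds that $j^{-2}\le(1+1/m)(1/j-1/(j+1))$. Jensen's inequality gives $\bbE(1/N_i)\ge p/m$. Therefore $\bbE(u_i\mid F)\le(1+1/m)m\alpha^2q$. As $1/m\le4t/A\le2\eta$,
\[
(1+\eta)\sum_{i=1}^J\bbE(u_i\mid F)\le(1+\eta)(1+2\eta)\frac{\alpha\mu}{2}\le(1+4\eta)\frac x2.
\]
Let $W$ be $(1+\eta)\sum_iu_i$ plus the nonnegative constant that raises its conditional mean to this upper bound. Using $\Var(u_i\mid F)\le(2/A)\bbE(u_i\mid F)$, and a union bound for the resets,
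\begin{equation}\label{eq:W}
\bbE(W\mid F)=(1+4\eta)\frac x2,\qquad\Var(W\mid F)\le\frac{4x}{A},\qquad\bbP(\text{a reset occurs}\mid F)\le8\eta x.
\end{equation}

Call the stage \emph{good} if it has no reset and $W\le5/8$. In a good stage the squared scale stays at least $(1-W)s^2>s^2/4$. So all $J$ batches are run, $R$ is halved, and
\begin{equation}\label{eq:good}
\frac{\rho'^2}{\rho^2}\le\frac{1}{4(1-W)}=W+\frac{(W-1/2)^2}{1-W}\le\frac23.
\end{equation}

Consider \eqref{eq:contract}. The event $x>1.08$ requires $\mu>H$ and $\mu-F>0.07\mu$, so by \eqref{eq:pilot} it has probability at most $500/H$. If $x\le1.08$, then $\bbE(W\mid F)\le9/16$. In this case \eqref{eq:W} and Chebyshev's inequality bound the probability of $W>5/8$ by $1200/H$, and that of a reset by $26K/H$. The stage thus fails to be good with probability at most $2000K/H\le1/500$. Hence $\bbE(\rho'^2)\le(2/3+16/500)\rho^2\le(3/4)\rho^2$.

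Now consider \eqref{eq:drift}. By \eqref{eq:good} and $\rho'\le4\rho$, in every case
\[
\rho'^2/\rho^2\le W+1024(W-1/2)^2+16\cdot\ind(\text{a reset occurs}).
\]
Also $p\,\bbE(T'\mid F)\le2\rho+Jm$. From \eqref{eq:sizes} and \eqref{eq:W},
\[
\rho^{-1}\bbE(pT'+q\rho'^2\mid F)\le\frac A2+\frac{\mu x}{2}+4t+C\mu\left[(x-1)^2+\eta x+\eta x^2+\frac xA\right].
\]
Substitute $\mu/A=x$ and the identities
\[
\frac A2+\frac{\mu x}2=\mu+\frac{(A-\mu)^2}{2A},\qquad\mu(x-1)^2=x\,\frac{(A-\mu)^2}{A},\qquad\mu\eta=K(2tx+\gamma\mu).
\]
Since $(A-\mu)^2/A\le2(F-\mu)^2/A+2Ht$, the result is
\begin{equation}\label{eq:excess}
\rho^{-1}\bbE(pT'+q\rho'^2\mid F)\le\mu+C(1+x)^3\left[\frac{(F-\mu)^2}{A}+t+\gamma\mu\right].
\end{equation}

It remains to average the last term over $F$. When $F\ge\mu/2$, it holds that $A\ge1+\mu/2$ and $x\le2$, and \eqref{eq:tau} gives $t\le2\tau(\mu)$. By \eqref{eq:pilot}, this event contributes at most $C(\tau(\mu)+\gamma\mu)$. When $F<\mu/2$, use $x\le\mu$ and $t\le(1+\mu)\tau(\mu)$. This event contributes at most $C(1+\mu)^5e^{-\mu/8}\tau(\mu)\le C\tau(\mu)$. Multiplying by $\rho$ gives \eqref{eq:drift}.
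\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Number the stages from 0. Let $\rho_i$ be the value of $R/s$ at the start of stage $i$, and let $T_i$ be the number of samples read in it. Set both to 0 if there is no stage $i$. Then $\rho_0=1/\sigma$, and $\bbE(\rho_i^2)\le(3/4)^i\rho_0^2$ by \eqref{eq:contract}. Stage $i$ occurs only if $\rho_i>1$, so there are finitely many stages with probability 1.

If stage $i$ occurs, then $\rho_i\ge2^{-i}\rho_0$, and so $\tau(q\rho_i)\le\sqrt{1+i}\,\tau(q\rho_0)$ by \eqref{eq:tau}. Thus \eqref{eq:drift} gives
\[
p\,\bbE(T_i)\le q\,\bbE(\rho_i^2)-q\,\bbE(\rho_{i+1}^2)+C\gamma(3/4)^iq\rho_0^2+C(3/4)^{i/2}\sqrt{1+i}\,\rho_0\tau(q\rho_0).
\]
Summing over $i$ gives the first two terms of \eqref{eq:time}. Step 3 reads $\lceil H\tau(0)^2\rceil/p\le C\ln(\gamma^{-1})/p$ samples on average, which gives the third.
\end{proof}

\section{Unbiased estimates}

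Let $Y$ be the output of \textsf{many\_stage}$(\sigma,\gamma)$, and set $\hat p=e^Y/M(\sigma)$. By Theorem \ref{thm:main}, for every $p$,
\begin{equation}\label{eq:law}
\hat p/p\ \sim\ e^{\sigma Z}/M(\sigma).
\end{equation}
In particular $\hat p$ is unbiased. As with \textsf{GBAS}, it can exceed 1.

\subsection{Prescribed error and confidence}

\paragraph*{\textsf{many\_stage\_ras}$(\epsilon,\delta)$}
\begin{enumerate}
\item Read $n=\lceil1/\epsilon\rceil$ samples, let $F_0$ be the number of zeros, and set $\beta=1/[H(1+F_0)]$.
\item Set $\gamma=\beta\delta$ and $\sigma=\epsilon/[(1+3\beta)(1+4\epsilon)z_\delta]$.
\item Run \textsf{many\_stage}$(\sigma,\gamma)$ on the rest of the stream to get $Y$. Return $\hat p=e^Y/M(\sigma)$.
\end{enumerate}

\begin{theorem}\label{thm:ras}
Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] For every $p\in(0,1]$, the output of \textsf{many\_stage\_ras} satisfies
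\[
\bbE_p(\hat p)=p,\qquad\bbP_p(|\hat p/p-1|>\epsilon)\le\delta,\qquad
\bbE_p(T)\le\frac{(1-p)z_\delta^2}{p\epsilon^2}+\frac{C\ln(\delta^{-1})}{p\epsilon}.
\]
\item[(b)] If step 1 is replaced by setting $\beta=\epsilon/H$, then the distribution of $\hat p/p$ does not depend on $p$. The conclusions of (a) hold with $\ln(\delta^{-1})$ replaced by $\sqrt{\ln(\delta^{-1})\ln(\epsilon^{-1}\delta^{-1})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z=z_\delta$. Then $2/3\le z\le\sqrt{2\ln(\delta^{-1})}$, so $\sigma\le(3/2)\epsilon/(1+4\epsilon)\le0.3$ and $0\le\ln M(\sigma)\le\sigma^2$. Given $\beta$, the distribution of $\hat p/p$ is \eqref{eq:law}, so $\hat p$ is unbiased.

Shifting the variable of integration shows that $\bbP(|G|>z+u)\le e^{-zu}\delta$ for $u\ge0$. Hence
\[
\bbP(|Z|>(1+3\beta)z)\le\gamma+e^{-4\beta/3}\delta\le\beta\delta+(1-\beta)\delta=\delta.
\]
Outside this event $|\sigma Z|\le\epsilon/(1+4\epsilon)$. Since $\sigma^2\le4\epsilon^2/(1+4\epsilon)$, it follows that
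\[
\ln(1-\epsilon)\le-\epsilon\le\sigma Z-\ln M(\sigma)\le\frac{\epsilon}{1+4\epsilon}\le\ln(1+\epsilon).
\]
So the failure probability is at most $\delta$ for every value of $\beta$.

By \eqref{eq:time}, the conditional mean number of samples in step 3, multiplied by $p$, is at most
\begin{equation}\label{eq:step3}
\frac{qz^2}{\epsilon^2}+C(\beta+\epsilon)\frac{qz^2}{\epsilon^2}+\frac{Cz}{\epsilon}\,\tau(q/\sigma)+C\ln(\gamma^{-1}).
\end{equation}
For (a), the binomial identity $q\,\bbE[1/(1+F_0)]=(1-p^{n+1})/(n+1)$ gives $q\,\bbE(\beta)\le\epsilon$. Next, $q/\sigma\ge2q/(3\epsilon)$ and $\bbE(1+F_0)\le2[1+2q/(3\epsilon)]$. So Jensen's inequality gives
\[
\bbE[\tau(q/\sigma)]\le\sqrt{\ln(e+4H/\delta)}\le C\sqrt{\ln(\delta^{-1})}.
\]
Finally $\ln(\gamma^{-1})\le\ln(H(n+1)/\delta)$. Each of the last three terms of \eqref{eq:step3} therefore has mean at most $C\epsilon^{-1}\ln(\delta^{-1})$. The same bound covers the $n$ samples of step 1.

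For (b), $\sigma$ and $\gamma$ are not random, so \eqref{eq:law} holds unconditionally. The running time follows from \eqref{eq:step3}, because $\tau(q/\sigma)^2$ and $\ln(\gamma^{-1})$ are at most $C\ln(\epsilon^{-1}\delta^{-1})$, and $\ln(\epsilon^{-1}\delta^{-1})\le C\epsilon^{-2}\ln(\delta^{-1})$.
\end{proof}

\subsection{Prescribed relative variance}

\textsf{GBAS} needs $(k+2)/p$ samples on average to reach relative variance $1/k$. The next theorem keeps its exactness and gains the factor $1-p$.

\begin{theorem}\label{thm:pivot}
Let $k\ge16$ and $\gamma=1/(Hk)$. There is a $\sigma\le1/4$ such that $\hat p=e^Y/M(\sigma)$ has the following properties. The distribution of $\hat p/p$ is the same for all $p\in(0,1]$, it has mean 1 and variance $1/k$, and
\[
p\,\bbE_p(T)\le(1-p)k+C\sqrt{k\ln k}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:law}, $1+\Var(\hat p/p)=M(2\sigma)/M(\sigma)^2$. For $\sigma\le1/4$, formula \eqref{eq:M} gives
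\[
\sigma^2\le\ln[M(2\sigma)/M(\sigma)^2]\le(1+6\gamma)\sigma^2.
\]
By continuity, some $\sigma\in(0,1/4]$ makes the middle term equal to $\ln(1+1/k)$. This value has $\sigma^{-2}\le(1+6\gamma)(k+1)$. Now apply \eqref{eq:time}, with $\gamma k\le1$ and $\tau(q/\sigma)^2\le C\ln k$.
\end{proof}

\section{Lower bounds}

Lower bounds that match the running time up to a constant factor for $p\le1/2$ appear in \cite{DKLR,Hu17}. The bounds here apply to all randomized sequential algorithms, and concern both terms of \eqref{eq:ras} and \eqref{eq:pivot}.

The second terms come from the endpoint $p=1$. Let $E$ be an event determined by the output, with $\bbP_1(E)>0$, and let $p'\in(0,1)$. Keeping only the runs in which every sample is a one, and then using Jensen's inequality, gives
\[
\bbP_{p'}(E)\ge\bbE_1[(p')^T\ind(E)]\ge\bbP_1(E)\,(p')^{\bbE_1(T)/\bbP_1(E)}.
\]
That is,
\begin{equation}\label{eq:one}
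\bbE_1(T)\ge\frac{\bbP_1(E)}{\ln(1/p')}\,\ln\frac{\bbP_1(E)}{\bbP_{p'}(E)}.
\end{equation}

Part (a) of the next theorem adapts the classical Bayes argument for sequential estimation of a normal mean \cite{SW,Wo50}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1/2]$ and a nonempty open interval $\mathcal I\subset(0,1)$. Every family of $(\epsilon,\delta)$-ras satisfies
\[
\liminf_{\epsilon\to0}\ \sup_{p\in\mathcal I}\ \frac{p\epsilon^2}{1-p}\,\bbE_p(T)\ge z_\delta^2.
\]
\item[(b)] For $\epsilon\le1/2$ and $\delta\le1/4$, every $(\epsilon,\delta)$-ras has $\bbE_1(T)\ge\ln(\delta^{-1})/(4\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use the parameter $\vartheta=\ln(p/q)$. Fix $\vartheta_0$ and $\omega>0$ so that $\Theta=[\vartheta_0-2\omega,\vartheta_0+2\omega]$ corresponds to a subset of $\mathcal I$. Let $\bar p$, $\bar v$, and $n$ be the suprema over $\Theta$ of $p$, $pq$, and $\bbE_p(T)$, and let $\underline v$ be the infimum of $pq$. Move $\hat p$ to the nearest point whose log odds lie in $[\vartheta_0-\omega,\vartheta_0+\omega]$, and call these log odds $\hat\vartheta$. Set $b=\epsilon\bar p/\underline v$, and take $\epsilon$ small enough that $b\le\omega$. If $|\vartheta-\vartheta_0|\le\omega$ and $|\hat p-p|\le\epsilon p$, then $|\hat\vartheta-\vartheta|\le b$.

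Give $\vartheta$ a normal prior with mean $\vartheta_0$ and variance $\epsilon$. The posterior density $\pi$ at time $T$ has $(\ln\pi)''=-1/\epsilon-Tpq$. On $\Theta$ this is at least $-Q$, where $Q=1/\epsilon+\bar vT$. Therefore
\[
u\mapsto[\pi(\hat\vartheta+u)+\pi(\hat\vartheta-u)]\,e^{Qu^2/2}
\]
is even and convex on $[-\omega,\omega]$, and so is nondecreasing on $[0,\omega]$. Write $\Gamma(u)=\bbP(|G|\le u)$. It follows that the posterior probability of $|\vartheta-\hat\vartheta|\le b$ is at most
\[
\frac{\Gamma(b\sqrt Q)}{\Gamma(\omega\sqrt Q)}\le\frac{\Gamma(b\sqrt Q)}{\Gamma(\omega/\sqrt\epsilon)}.
\]
Take expectations, and apply Jensen's inequality to the concave function $Q\mapsto\Gamma(b\sqrt Q)$ conditionally on $\vartheta\in\Theta$. This gives
\[
(1-\delta)\,\Gamma(\omega/\sqrt\epsilon)^2\le\bbP(\vartheta\notin\Theta)+\Gamma\bigl(b\sqrt{1/\epsilon+\bar vn}\bigr).
\]
Since $b^2/\epsilon\to0$, it follows that $\liminf\epsilon^2n\ge z_\delta^2\,\underline v^2/(\bar p^2\bar v)$. Letting $\omega\to0$ proves (a).

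For (b), take $E=\{\hat p\ge1-\epsilon\}$ in \eqref{eq:one}, and let $p'$ increase to $(1-\epsilon)/(1+\epsilon)$. Then
\[
\bbE_1(T)\ge\frac{(1-\delta)\ln((1-\delta)/\delta)}{\ln((1+\epsilon)/(1-\epsilon))}.
\]
The numerator is at least $(3/4)(\ln3/\ln4)\ln(\delta^{-1})$, the denominator is at most $2\epsilon\ln3$, and $3/(8\ln4)>1/4$.
\end{proof}

The first claim of the last theorem is a form of Wolfowitz's sequential information inequality \cite{Wo47}. The second shows that even the logarithm in \eqref{eq:pivot} is needed.

\begin{theorem}\label{thm:lowerpivot}
Suppose the distribution of $\hat p/p$ is the same for all $p\in(0,1]$, with mean 1 and variance $1/k$. Then $p\,\bbE_p(T)\ge(1-p)k$ for all $p$. There are absolute constants $c>0$ and $k_0$ such that for $k\ge k_0$,
\[
\sup_{p\in(0,1]}\bigl[p\,\bbE_p(T)-(1-p)k\bigr]\ge c\sqrt{k\ln k}.
\]
\end{theorem}

\begin{proof}
Let $V$ have the distribution of $\hat p/p$. Fix $p<1$ and set $\mathcal J=p\,\bbE_p(T)/q$. The first step is to show that every continuously differentiable $\psi$ with bounded derivative satisfies
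\begin{equation}\label{eq:info}
\bigl(\bbE[V\psi'(V)]\bigr)^2\le\mathcal J\,\Var(\psi(V)).
\end{equation}
By Wald's identity, the Kullback--Leibler divergence between the runs of the algorithm under $p$ and under $pe^u$ is $\bbE_p(T)$ times the divergence for one sample. As $u\to0$ this is $\mathcal Ju^2/2+o(u^2)$. For bounded $\psi$ and real $\lambda$, the variational formula bounds the same divergence from below by
\[
-\lambda u\,\bbE[\psi(V)]-\ln\bbE\bigl[e^{-\lambda u\psi(Ve^u)}\bigr]
=u^2\Bigl(\lambda\,\bbE[V\psi'(V)]-\tfrac12\lambda^2\Var(\psi(V))\Bigr)+o(u^2).
\]
Optimizing over $\lambda$ gives \eqref{eq:info}. For unbounded $\psi$, apply this to $n\tanh(\psi/n)$ and let $n\to\infty$. The choice $\psi(V)=V$ gives $\mathcal J\ge k$, which is the first claim.

For the second claim it can be assumed that the supremum is at most $k^{3/5}$. Set $\lambda=k^{-1/5}$ and $U=\sqrt k(V-1)$. At $p=1/2$ the assumption gives $\mathcal J/k\le1+2\lambda^2$. Let $f$ be continuously differentiable with $|f|\le2$ and $|f'|\le2$. Applying \eqref{eq:info} to $\psi(V)=U\pm\lambda f(U)$ gives
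\[
\bigl(1\pm\lambda\,\bbE[Vf'(U)]\bigr)^2\le(1+2\lambda^2)\bigl(1\pm2\lambda\,\bbE[Uf(U)]+4\lambda^2\bigr).
\]
Together with $\bbE|V-1|\le k^{-1/2}$, this implies $|\bbE[f'(U)-Uf(U)]|\le C\lambda$.

For continuous $\chi:\mathbb R\to[0,1]$, Stein's equation $f'(u)-uf(u)=\chi(u)-\bbE[\chi(G)]$ has a solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ \cite[Lemma 2.4]{CGS}. Approximating indicators by such $\chi$ gives
\[
|\bbP(U\ge u)-\bbP(G\ge u)|\le Ck^{-1/5}\qquad\text{for all }u.
\]
Now take $E=\{\hat p\ge1\}$ and $1/p'=1+\sqrt{(\ln k)/k}$. For large $k$,
\[
\bbP_1(E)=\bbP(U\ge0)\ge1/3,\qquad\bbP_{p'}(E)=\bbP(U\ge\sqrt{\ln k})\le Ck^{-1/5}.
\]
Then \eqref{eq:one} gives $\bbE_1(T)\ge c\sqrt{k\ln k}$.
\end{proof}

\section{Conclusion}

The factor $1-p$ sought in \cite{Hu22} can be obtained together with the sharp constant $z_\delta^2$, an unbiased estimate, and a failure probability guaranteed for every $p$. The remaining cost is $O(\ln(\delta^{-1})/(p\epsilon))$. It is also possible to keep a relative error whose distribution does not depend on $p$. For relative variance $1/k$, the least possible value of $\sup_p[p\,\bbE_p(T)-(1-p)k]$ is then of order $\sqrt{k\ln k}$.

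The results have two limits. The absolute constants produced by the proofs are large and only samples from the stream are counted, so no practical speedup at moderate $\epsilon$ is claimed. Also, the second terms are shown to be optimal for bounds that hold uniformly in $p$. The best second term at a fixed $p<1$ is not determined here.

\end{document}
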